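# Distributionally Robust AUC Needs Randomization: Lattice Attacks and a Sharp 4/3 Law at Small Wasserstein Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distributionally Robust AUC (DRAUC) of a scorer is its worst AUC when each class may move within a 2-Wasserstein ball. Existing methods optimize surrogates of this metric. We study the metric itself and show that optimizing it requires randomization. For classes with positive $C^1$ densities and a regular likelihood ratio, the Bayes scorer plus a little independent noise is minimax optimal to first order in the radius. Every deterministic Borel scorer loses an additional amount proportional to the radius.

The cause is an attack that collapses the scores onto a lattice, and we solve the underlying variational problem exactly. For Lipschitz scorers with almost everywhere nonzero gradient and bounded, overlapping score densities, the usual gradient-norm formula always underestimates the first-order loss of AUC, by a factor of at most $4/3$. This factor is sharp, and we obtain the exact coefficient for linear scorers. Finally, at every positive radius and for arbitrary data distributions, noise strictly improves any scorer whose gradient is Lipschitz and bounded in norm away from zero and infinity, unless its DRAUC is already zero.

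## 1 Introduction

The Area Under the ROC Curve (AUC) is the probability that a random positive example outranks a random negative one. It is a standard metric for imbalanced problems, where the test distribution often differs from the training distribution.

Distributionally Robust Optimization (DRO) guards against such shifts. Dai et al. [1] introduced DRAUC, the worst AUC over Wasserstein balls, and gave an instance-wise method that minimizes an upper bound on its square-loss version. That bound does not tell us how much AUC an attacker can actually destroy, or how well any ranker could resist. We therefore ask:

> ***How much AUC is lost under a Wasserstein shift, and which ranker loses the least?***

There are three obstacles. **1)** AUC is bilinear in the two class distributions, so Wasserstein duality does not apply to both at once. **2)** The ranking loss is discontinuous, so sensitivity theorems for smooth losses do not apply. **3)** A lower bound for all rankers must cover irregular scorers that change with the radius.

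Our starting point is Proposition 2 of [1]. It shows that two point masses can be attacked cheaply by merging them at their barycenter. We find that this mechanism also operates on smooth data, at many score levels at once. For **1)** and **2)**, we reduce the attack to a problem on the line and prove that an evenly spaced lattice of merges solves it. For **3)**, we show that against any deterministic scorer the attacker can either undo part of a smooth shift cheaply or merge examples profitably.

Our contributions are the following.

- **Optimal ranking.** For smooth classes (Assumption 2), we determine the minimax DRAUC to first order in the radius. A noisy Bayes scorer attains it, and no deterministic scorer does (Theorem 5).
- **Sensitivity.** For a fixed regular scorer (Assumption 1), the gradient-norm formula is too small by a factor in $(1,4/3]$. We find the exact coefficient when the gradient norm is a function of the score (Theorems 1 and 2).
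- **A remedy.** Under Assumption 1, noise makes the gradient-norm formula correct to first order. For smooth scorers with gradient norm bounded above and below, it helps at every radius at which the DRAUC is positive (Theorems 3 and 4).

## 2 Related Works

### 2.1 AUC Optimization

The likelihood ratio maximizes the clean AUC [2], and the square surrogate has an instance-wise minimax form [3]. Robust variants include a hinge-based Wasserstein model for linear scorers [4], pointwise adversarial training [5], and DRAUC [1]. All three optimize surrogates.

### 2.2 Distributionally Robust Optimization

For a smooth pointwise loss, the first-order effect of a Wasserstein ball is a norm of the gradient [6, 7]. Recent work treats higher-order expansions [8] and distortion riskmetrics [9]. To our knowledge, the failure of the gradient formula for AUC and its correction have not been identified before.

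Randomization is known to help in some robust decision problems [10], adversarial games [11] and Wasserstein tests [12]. In contrast, deterministic classifiers attain the minimax value under $\infty$-Wasserstein attacks [13].

We borrow three ideas. Unbiased rounding comes from dithered quantization [14]. Step 5 of Appendix A.1 adapts the uniqueness argument for stable solutions of convex elliptic equations [15]. The combination of Gaussian isoperimetry with the Neyman–Pearson lemma follows [16].

## 3 Preliminaries

Let $X\sim P_+$ and $Y\sim P_-$ be independent examples in Euclidean $\mathbb R^d$. A deterministic scorer is a Borel map $f:\mathbb R^d\to\mathbb R$. A randomized scorer also uses a fresh independent seed for each example. The attacker knows the law of the seeds but not their values. Throughout, $U,U',U_1,\dots$ are independent and uniform on $[-\frac12,\frac12]$.

### 3.1 AUC Optimization

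Let $\ell(z)=\mathbb 1[z<0]+\frac12\mathbb 1[z=0]$. For independent $X'\sim Q_+$ and $Y'\sim Q_-$, the AUC risk, or one minus the AUC, is
$$R(f;Q_+,Q_-)=\mathbb E\,\ell\big(f(X')-f(Y')\big).$$
We write $R(f)=R(f;P_+,P_-)$, and $R^\star(Q_+,Q_-)$ for the infimum over all randomized scorers. If $Q_\pm$ have densities $q_\pm$, then
$$R^\star(Q_+,Q_-)=\frac12\iint\min\{q_+(x)q_-(y),\,q_+(y)q_-(x)\}\,dx\,dy. \tag{1}$$
Indeed, the expected losses of the pairs $(x,y)$ and $(y,x)$ sum to one, and the likelihood ratio attains the minimum.

### 3.2 Distributionally Robust Optimization

For $r=(r_+,r_-)$ with $r_\pm>0$, define
$$R_r(f)=\sup\{R(f;Q_+,Q_-):W_2(Q_\pm,P_\pm)\le r_\pm\}.$$
Thus $1-R_r(f)$ is the distribution-aware DRAUC of [1], with the true ranking loss and budgets $r_\pm^2$. An *attack* is a pair of independent couplings $(X,X')$ and $(Y,Y')$. Its *costs* are $\mathbb E|X'-X|^2$ and $\mathbb E|Y'-Y|^2$. Small radii are written $\epsilon r$, with $r$ fixed and $\epsilon\downarrow0$.

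**Assumption 1 (Regular scorer).** The scorer $f$ is $L$-Lipschitz. It is differentiable with $\gamma:=|\nabla f|>0$ almost everywhere under both $P_+$ and $P_-$. The scores $S=f(X)$ and $T=f(Y)$ have densities $u,v\le M$ with $\int uv>0$.

Kinks, such as those of ReLU networks, are allowed. Applying the formula of [6] formally to each class would give $R_{\epsilon r}(f)\approx R(f)+\epsilon G$, where
$$G=r_+G_++r_-G_-,\qquad G_+^2=\mathbb E[v(S)^2\gamma(X)^2],\qquad G_-^2=\mathbb E[u(T)^2\gamma(Y)^2]. \tag{2}$$
Conditioning on $S=T=t$ means drawing $X$ and $Y$ independently given that each has score $t$.

## 4 Method

### 4.1 Warm Up: Shifting versus Collapsing

Suppose both score densities equal one on a long interval, and $\gamma=1$. Moving all positives down by $\epsilon$ and all negatives up by $\epsilon$ reverses pairs of mass $2\epsilon$ per unit length. This is the prediction of (2).

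Now take a lattice with spacing $8\epsilon/3$. Move each positive lying within $2\epsilon$ above a lattice point down to it. Move each negative lying within $2\epsilon$ below a lattice point up to it. Break the ties in the attacker's favor by a negligible further move.

The mean squared displacement of each class is still $\epsilon^2$, but the reversed mass is now $8\epsilon/3$ per unit length. Each lattice point is the barycenter of the mass that it absorbs.

### 4.2 The Optimal Attack on a Line

For $w_+,w_->0$, with maximum $\overline w$ and minimum $\underline w$, define
$$H(w_+,w_-)=\begin{cases}\frac49\big(\sqrt{w_+}+\sqrt{w_-}\big)^2,&\overline w\le4\underline w,\\[2pt] \frac12\overline w+\big(2\overline w\,\underline w^2\big)^{1/3},&\overline w\ge4\underline w.\end{cases}$$
This function is $C^1$, increasing and homogeneous of degree one. We extend it continuously to $w_\pm=0$.

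**Theorem 1 (Lattices are optimal).** *For every bounded interval $I$ and all bounded measurable $a,b:I\to[0,\infty)$,*
$$\big|\{(s,t)\in I^2:0<s-t\le a(s)+b(t)\}\big|\le\int_I\frac{a^2}{2w_+}+\int_I\frac{b^2}{2w_-}+H(w_+,w_-)\,|I|.$$
*An attack onto an evenly spaced lattice attains equality up to $O(1)$ as $|I|\to\infty$. Moreover,*
$$\max\Big\{\tfrac12(w_++w_-),\ \tfrac49\big(\sqrt{w_+}+\sqrt{w_-}\big)^2\Big\}\le H(w_+,w_-)\le\tfrac89(w_++w_-). \tag{3}$$

Here $a$ and $b$ are score displacements, and the left side of the first inequality measures the reversed pairs. Constant displacements would give only $\frac12(w_++w_-)$ in place of $H$.

### 4.3 Sensitivity of Deterministic Scorers

Define
$$\Gamma=\min_{\lambda_\pm>0}\left\{\frac{\lambda_+r_+^2+\lambda_-r_-^2}{2}+\int uv\;\mathbb E\!\left[H\!\left(\frac{v(t)\gamma(X)^2}{\lambda_+},\frac{u(t)\gamma(Y)^2}{\lambda_-}\right)\,\middle|\,S=T=t\right]dt\right\}. \tag{4}$$
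The minimum exists because $H\ge\frac12(w_++w_-)$ makes the objective coercive.

**Theorem 2 (The 4/3 law).** *Under Assumption 1,*
$$G<\liminf_{\epsilon\downarrow0}\frac{R_{\epsilon r}(f)-R(f)}{\epsilon}\le\limsup_{\epsilon\downarrow0}\frac{R_{\epsilon r}(f)-R(f)}{\epsilon}\le\Gamma\le\frac43G.$$
*If $\gamma=\bar\gamma(f)$ almost everywhere under both classes, for some function $\bar\gamma$, then the limit exists and equals $\Gamma$. This includes linear scorers. If in addition $u=v$ and $r_+=r_-$, then $\Gamma=\frac43G$.*

So $R(f)+\epsilon G$ fails to bound the robust risk for all small $\epsilon$, however smooth the data and the scorer are.

### 4.4 Dithered Scorers

Define the *dithered scorer* $f_\sigma(x)=f(x)+\sigma(U_1+U_2)$, with fresh noise for each example.

**Theorem 3 (Noise removes the excess).** *Under Assumption 1, there is a choice of $\sigma=\sigma(\epsilon)\to0$ for which*
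$$R_{\epsilon r}(f_\sigma)=R(f)+\epsilon G+o(\epsilon).$$
*If $u$ or $v$ is Lipschitz, every choice with $\epsilon\ll\sigma\ll\sqrt\epsilon$ works.*

Given the two score densities, $G_\pm^2$ are averages over single examples. An instance-wise gradient penalty therefore describes the true DRAUC to first order, provided the deployed scorer is dithered.

The benefit of noise is not confined to small radii or continuous data.

**Theorem 4 (Noise helps at every radius).** *Let $P_\pm$ be arbitrary, for example empirical distributions. Let $f$ have a Lipschitz gradient with $0<\gamma_0\le|\nabla f|\le L$ everywhere. For every $r$ with $R_r(f)<1$, there is $c>0$ such that*
$$R_r(f_\sigma)\le R_r(f)-c\sigma\qquad\text{for all sufficiently small }\sigma>0.$$

### 4.5 The Optimal Robust Ranker

**Assumption 2 (Smooth classes).** The distributions $P_\pm$ have positive $C^1$ densities $p_\pm$. Some $f^\star\in C^1$ that is a strictly increasing function of $p_+/p_-$ satisfies Assumption 1.

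Write $R^\star=R(f^\star)$, and let $G^\star$ be the quantity (2) for $f^\star$.

**Theorem 5 (Randomization is necessary and sufficient).** *Under Assumption 2, the following hold.*

*(i) With $\sigma$ as in Theorem 3, each of*
$$\sup_{W_2(Q_\pm,P_\pm)\le\epsilon r_\pm}R^\star(Q_+,Q_-),\qquad\inf_{F\ \mathrm{randomized}}R_{\epsilon r}(F),\qquad R_{\epsilon r}(f^\star_\sigma)$$
*equals $R^\star+\epsilon G^\star+o(\epsilon)$.*

*(ii) There are $c,\epsilon_0>0$ such that, for all $0<\epsilon<\epsilon_0$ and every deterministic Borel scorer $f$,*
$$R_{\epsilon r}(f)\ge R^\star+\epsilon(G^\star+c).$$

In (ii), the scorer may depend on $\epsilon$, be discontinuous and have ties. Thus, at small radii, no deterministic network matches the clean Bayes scorer with noise added, whatever its training objective. Theorem 2 applied to $f^\star$ shows that the gap is $\Theta(\epsilon)$.

**Remark 1 (A shared budget).** The distribution-free model of [1], with labels fixed and positive proportion $\pi$, uses the single constraint
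$$\pi W_2^2(Q_+,P_+)+(1-\pi)W_2^2(Q_-,P_-)\le\epsilon^2.$$
The first-order bounds and expansions above carry over, with $G$ and $\Gamma$ replaced by their suprema over the arc $\pi r_+^2+(1-\pi)r_-^2=1$, $r_\pm>0$. Lower bounds follow by fixing $r$. Upper bounds follow by homogeneity, since finitely many points of the $(1+\delta)$-dilated arc dominate the arc coordinatewise. In particular, $G$ becomes $(G_+^2/\pi+G_-^2/(1-\pi))^{1/2}$.

## 5 A Gaussian Benchmark

Call a scorer *tie-free* if all its level sets are Lebesgue null.

**Theorem 6 (The price of determinism).** *Let $P_\pm=N(\pm\mu e,I_d)$ with $|e|=1$ and $\mu>0$. For every $r$, the scorer $f^\star(x)=e\cdot x$ minimizes $R_r$ among tie-free deterministic scorers. The optimal risk in that class at radii $\epsilon r$ is therefore $R^\star+\epsilon\Gamma+o(\epsilon)$. When $r_+=r_-$,*
$$\frac43\sqrt{\frac{1+e^{-\mu^2/6}}{2}}\le\frac{\Gamma}{G^\star}\le\frac43.$$

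**Example 1.** Take equal radii and a clean AUC of $0.95$. To first order, the best tie-free deterministic scorer loses at least $26\%$ more AUC than the dithered linear scorer.

## 6 Conclusion and Future Works

A deterministic ranker lets an attacker align the two classes on a fine lattice of scores. We computed the value of this attack and showed that, for smooth classes, noise is necessary and sufficient for first-order optimality.

Several questions remain open. When the gradient norm varies along level sets, Theorem 2 gives bounds rather than an exact coefficient. Theorems 2 and 3 concern a fixed scorer and population distributions, so uniform finite-sample versions require further work. We also do not determine the optimal randomized ranker at large radii.

## References

[1] S. Dai, Q. Xu, Z. Yang, X. Cao, Q. Huang. DRAUC: An instance-wise distributionally robust AUC optimization framework. NeurIPS, 2023.

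[2] S. Clémençon, G. Lugosi, N. Vayatis. Ranking and empirical minimization of U-statistics. Ann. Statist., 2008.

[3] Y. Ying, L. Wen, S. Lyu. Stochastic online AUC maximization. NeurIPS, 2016.

[4] W. Ma, M. Lejeune. A distributionally robust area under curve maximization model. arXiv:2002.07345.

[5] W. Hou et al. AdAUC: End-to-end adversarial AUC optimization against long-tail problems. ICML, 2022.

[6] D. Bartl, S. Drapeau, J. Obłój, J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. arXiv:2006.12022.

[7] R. Gao, X. Chen, A. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. Oper. Res., 2024.

[8] N. Sauldubois. Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345.

[9] Y. Liu, Q. Wang, Y. Wang. Robust distortion riskmetrics under Wasserstein ambiguity. arXiv:2610.09622.

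[10] E. Delage, D. Kuhn, W. Wiesemann. "Dice"-sion-making under uncertainty: When can a random decision reduce risk? Manag. Sci., 2019.

[11] R. Pinot, R. Ettedgui, G. Rizk, Y. Chevaleyre, J. Atif. Randomization matters: How to defend against strong adversarial attacks. ICML, 2020.

[12] L. Xie, R. Gao, Y. Xie. Robust hypothesis testing with Wasserstein uncertainty sets. arXiv:2105.14348.

[13] M. S. Pydi, V. Jog. The many faces of adversarial risk. NeurIPS, 2021.

[14] L. Schuchman. Dither signals and their effect on quantization noise. IEEE Trans. Commun. Technol., 1964.

[15] L. Dupaigne. *Stable Solutions of Elliptic Partial Differential Equations*. CRC Press, 2011.

[16] E. Dobriban, H. Hassani, D. Hong, A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.

[17] C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math., 1975.

[18] L. Zhang, J. Yang, R. Gao. A simple and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362.

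## Appendix A: Proofs

### A.1 Proof of Theorem 1

Put $c_\pm(a)=\max(a,0)^2/(2w_\pm)$ and $C_\pm(a)=\int_0^ac_\pm$.

An *$n$-comb* of period $\Lambda\ge0$ consists of nondecreasing sequences $(x_k),(y_k),(z_k)$, indexed by $\mathbb Z$, each of which increases by $\Lambda$ when $k$ increases by $n$. Positives in $(x_{k-1},x_k]$ and negatives in $[y_k,y_{k+1})$ are assigned to the *tooth* $z_k$. The energy of the comb is
$$\mathcal E=\sum_{k=1}^n\left[\int_{y_k}^{y_{k+1}}(x_k-t-H)\,dt-\int_{x_{k-1}}^{x_k}c_+(s-z_k)\,ds-\int_{y_k}^{y_{k+1}}c_-(z_k-t)\,dt\right].$$
The main task is to show that $\mathcal E\le0$ for every comb.

**Step 1): One tooth per period.** Let $n=1$ and $\Lambda=h>0$. With $A=x_0-z_0$ and $B=z_0-y_0$,
$$\frac{\mathcal E}{h}=A+B-\frac h2-\frac1h\int_0^h\big[c_+(A-\tau)+c_-(B-\tau)\big]d\tau-H.$$
Maximizing this concave function of $A$ and $B$ gives $\psi_{w_+}(h)+\psi_{w_-}(h)-h/2-H$, where
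$$\psi_w(h)=\begin{cases}\frac w2+\frac h2-\frac{h^2}{24w},&h\le2w,\\[2pt] \frac23\sqrt{2wh},&h\ge2w.\end{cases}$$
The maximizing offsets are $w+h/2$ and $\sqrt{2wh}$, respectively.

Each $\psi_w$ is concave and $C^1$, so the best $h$ solves $\psi_{w_+}'+\psi_{w_-}'=\frac12$. The solution is $h=\frac89(\sqrt{w_+}+\sqrt{w_-})^2$ if $\overline w\le4\underline w$, and $h=(32\overline w^2\underline w)^{1/3}$ otherwise. Substitution gives
$$\max_{h>0}\big[\psi_{w_+}(h)+\psi_{w_-}(h)-h/2\big]=H.$$
Thus $\mathcal E\le0$ for $n=1$, with equality for an optimal comb.

The lower bounds in (3) follow from letting $h\downarrow0$ and from $\psi_w(h)\ge\frac23\sqrt{2wh}$. The upper bound is immediate when $\overline w\le4\underline w$. Otherwise, AM–GM gives $(2\overline w\underline w^2)^{1/3}\le\overline w/6+4\underline w/3$, which suffices.

The optimal comb defines an attack: $a(s)=\max(s-z_k,0)$ and $b(t)=\max(z_k-t,0)$ on the blocks assigned to $z_k$. A negative at $t$ in block $k$ is reversed with all positives in $(t,x_k]$. This proves the attainment claim.

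Differentiating the maximum defining $H$ shows that the mean values of $c_+(a)$ and $c_-(b)$ are $w_+\partial_+H$ and $w_-\partial_-H$. By Euler's identity, this attack has, per unit length,
$$\text{reversed mass}\ \ge2H,\qquad\text{mean of }a^2=2w_+^2\partial_+H,\qquad\text{mean of }b^2=2w_-^2\partial_-H. \tag{5}$$

**Step 2): Reduction to combs.** Take $I=[0,\Lambda]$, and let $\alpha(s)=\max(s-a(s),0)$ and $\beta(t)=\min(t+b(t),\Lambda)$. The reversed mass is at most
$$|\{(s,t):\alpha(s)\le\beta(t)\}|-\Lambda^2/2.$$
Round $\alpha$ down and $\beta$ up to the grid $z_k=k\Lambda/m$, $0\le k\le m$. This does not decrease the displayed quantity, and it increases the costs by $O(1/m)$.

Next replace $\alpha$ and $\beta$ by their nondecreasing rearrangements. The displayed quantity is unchanged. The costs $\int c_+(s-\alpha(s))\,ds$ and $\int c_-(\beta(t)-t)\,dt$ do not increase, because $c_\pm$ are convex.

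Set $x_k=|\{\alpha\le z_k\}|$ and $y_k=|\{\beta<z_k\}|$, and extend to an $(m+1)$-comb of period $\Lambda$. The displayed quantity equals $\sum_{k=0}^m\int_{y_k}^{y_{k+1}}(x_k-t)\,dt$. Hence $\mathcal E\le0$ implies the theorem on letting $m\to\infty$.

**Step 3): A counterexample would have a maximizer.** Suppose that some $n$-comb has positive energy, with $n\ge2$ minimal. Use the coordinates
$$A_k=x_k-z_k,\qquad B_k=z_k-y_k,\qquad V_k=y_{k+1}-x_k,\qquad k\in\mathbb Z/n\mathbb Z.$$
The increments of $y$, $x$ and $z$ are, respectively,
$$A_k+B_k+V_k,\qquad A_{k+1}+B_{k+1}+V_k,\qquad A_k+B_{k+1}+V_k. \tag{6}$$
These three sequences have the same sum. Combs modulo translation therefore form exactly the closed polyhedron in $\mathbb R^{3n}$ on which (6) is nonnegative.

We claim that $\{\mathcal E>0\}$ is bounded. Let $N=\max_k\max(A_k,B_k)$, and let $J$ be the sum of the first integrals in $\mathcal E$. Their integrand is at most $2N$ and has slope $-1$ on each block. If $\mathcal E>0$, then $N,\Lambda>0$ and $0<J\le2nN\min(\Lambda,N)$.

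If $N=A_k$, every positive within $\min(\Lambda,N)/2$ to the left of $x_k$ pays at least $c_+(N/2)$. The case $N=B_k$ is symmetric. The total cost is thus at least $N^2\min(\Lambda,N)/(16\overline w)$, and so $N\le32n\overline w$.

The periodic integrand of $J$ has slope $-1$ and upward jumps. It is positive somewhere, and its infimum is at most $-V_k-H$. If $V_k+H>0$, its negative part therefore has integral at least $\frac12(V_k+H)^2$. Its positive part has integral at most $2nN^2$, so $V_k$ is bounded above.

All coordinates are now bounded above, and (6) bounds them below. Hence $\mathcal E$ attains a positive maximum at some $Z\in\mathbb R^{3n}$.

**Step 4): The maximizer is interior.** If an increment vanishes, we can remove one tooth per period without decreasing $\mathcal E$.

- If $y_k=y_{k+1}$, delete $(x_k,y_k,z_k)$. Its positives go to a tooth at least as high, at no greater cost, and $J$ is unchanged.
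- If $x_k=x_{k+1}$, delete $(x_{k+1},y_{k+1},z_{k+1})$. Its negatives go to a tooth at least as low, and $J$ is unchanged.
- If $z_k=z_{k+1}$, replace the two triples by $(x_{k+1},y_k,z_k)$. The costs are unchanged, and $J$ does not decrease.

Each case contradicts the minimality of $n$, so $Z$ is an interior point.

**Step 5): The maximizer has constant offsets.** Integration gives the $C^2$ function
$$\begin{aligned}\mathcal E=\sum_k\Big[&\tfrac12(A_k+B_k-H)^2-\tfrac12(V_k+H)^2-C_+(A_k)-C_-(B_k)\\&+C_+(-V_{k-1}-B_k)+C_-(-V_k-A_k)\Big].\end{aligned}$$
Its partial derivatives are
$$\begin{aligned}\partial_{A_k}\mathcal E&=A_k+B_k-H-c_+(A_k)-c_-(-V_k-A_k),\\ \partial_{B_k}\mathcal E&=A_k+B_k-H-c_-(B_k)-c_+(-V_{k-1}-B_k),\\ \partial_{V_k}\mathcal E&=-V_k-H-c_+(-V_k-B_{k+1})-c_-(-V_k-A_k).\end{aligned}$$
Each is concave, and each is nondecreasing in every variable other than its own. The Hessian $\mathsf M$ at $Z$ is therefore negative semidefinite with nonnegative off-diagonal entries. Its diagonal gives $A_k\ge w_+$ and $B_k\ge w_-$.

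Let $Z'$ be the cyclic shift of $Z$, which is also a maximizer, and put $\Delta=Z'-Z$. By concavity of the partial derivatives,
$$0=\nabla\mathcal E(Z')\le\nabla\mathcal E(Z)+\mathsf M\Delta=\mathsf M\Delta$$
coordinatewise. The inequality is strict in coordinate $A_k$ if $A_{k+1}\ne A_k$, because $c_+$ is strictly convex on $(0,\infty)$. The same holds for $B_k$.

Splitting $\Delta$ into its positive and negative parts gives
$$(\Delta^+)^\top\mathsf M\Delta=(\Delta^+)^\top\mathsf M\Delta^+-(\Delta^+)^\top\mathsf M\Delta^-\le0.$$
Consequently, no $k$ has $A_{k+1}>A_k$ or $B_{k+1}>B_k$. By periodicity, $A_k\equiv A$ and $B_k\equiv B$.

Now $\mathcal E(Z)$ is the sum of the energies of the 1-combs $(A,B,V_k)$. Step 1 gives $\mathcal E(Z)\le0$, a contradiction. ∎

### A.2 Three Lemmas

**Lemma 1 (Rounding).** *Let $\operatorname{rd}$ round to the nearest point of $h(\mathbb Z+\vartheta)$.*

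*(a) For every phase $\vartheta$, we have $\mathbb E\operatorname{rd}(s+hU)=s$.*

*(b) If $\vartheta$ is uniform on $[0,1]$, then $\operatorname{rd}(s)-s$ has the law of $hU$, and*
$$\Pr\big(\operatorname{rd}(s)\le\operatorname{rd}(t)\big)=\Pr(s-t\le h/2+hU).$$

*Proof.* The rounding error is an $h$-periodic sawtooth with mean zero. Two points at distance $z\le h$ share a cell with probability $1-z/h$. ∎

The next two lemmas use Assumption 1.

**Lemma 2 (Realizing score changes).** *Prescribe possibly random score changes $\Delta_+,\Delta_-$, independently for the two classes, with $|\Delta_\pm|\le K\epsilon\gamma$. There is an attack with costs $\mathbb E[\Delta_\pm^2/\gamma^2]+o(\epsilon^2)$ and risk at least $\Pr(S+\Delta_+\le T+\Delta_-)-o(\epsilon)$. For fixed $K$, the errors are uniform over the prescriptions.*

*Proof.* Call $x$ bad if the error in linearizing $f$ on $B(x,(K+1)\epsilon)$ reaches $\gamma(x)\delta_\epsilon\epsilon$. If $\delta_\epsilon\to0$ slowly enough, bad points have probability $o(1)$.

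Move each example along $\nabla f/\gamma$ by $\Delta_\pm/\gamma\mp\delta_\epsilon\epsilon$. Good positives end strictly below their prescribed scores, and good negatives strictly above. A pair with a bad member matters only if $|S-T|=O(\epsilon)$. Such pairs have probability $o(\epsilon)$, since $u,v\le M$. ∎

**Lemma 3 (First variation).** *Let $\zeta=\alpha(X)+\beta(Y)+\Xi$, with all three terms bounded and $\Xi$ independent of $(X,Y)$. For any event $\mathcal A=\{X\in\mathcal A_+,\,Y\in\mathcal A_-\}$,*
$$\Pr(\mathcal A,\,S-T\le\epsilon\zeta)-\Pr(\mathcal A,\,S\le T)=\epsilon\int uv\,\mathbb E[\zeta\mathbb 1_{\mathcal A}\mid S=T=t]\,dt+o(\epsilon).$$
*The same holds with strict inequality, or with $\zeta$ changed by a uniform $o(1)$.*

*Proof.* On $\mathcal A$, the density of $S-T$ is a convolution of a bounded function with an integrable one, so it is continuous. This proves the claim for constant $\zeta$. Splitting into cases proves it when the three terms take finitely many values. Uniform approximation from above and below completes the proof. ∎

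### A.3 Proof of Theorem 2

For a given attack, let $D_\pm$ be the lengths of the moves. Put $a=\max(f(X)-f(X'),0)$ and $b=\max(f(Y')-f(Y),0)$. Fix $\lambda_\pm>0$. Then
$$R_{\epsilon r}(f)-R(f)\le\frac\epsilon2\sum_\pm\lambda_\pm r_\pm^2+\sup\mathcal L,\qquad\mathcal L=\Pr(0<S-T\le a+b)-\sum_\pm\frac{\lambda_\pm}{2\epsilon}\mathbb ED_\pm^2.$$

**Step 1): Long moves do not pay.** Cancel all moves longer than $K\epsilon$, where $K=4LM/\min\lambda_\pm$. A lost pair has $\max D_\pm>K\epsilon$ and $0<S-T\le2L\max D_\pm$. The lost probability is therefore at most $2LM\sum_\pm\mathbb E[D_\pm;D_\pm>K\epsilon]$, and the saved cost is at least this large. We may thus assume $D_\pm\le K\epsilon$.

Now only pairs with $|S-T|=O(\epsilon)$ contribute, and each example pays $O(\epsilon)$. This gives the following stability property:

> (∗) Cancelling the moves on a set of probability $\eta$, or changing a bounded score density by $\eta$ in $L^1$, changes $\mathcal L$ by $O(\eta\epsilon)$.

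**Step 2): The upper bound.** Let $g=\delta(\lceil\gamma/\delta\rceil+1)$, which takes finitely many values $g_i$. By differentiability and (∗), we may assume $a\le g(X)D_+$ and $b\le g(Y)D_-$, at a loss of $o(\epsilon)$. Replace $D_+$ and $D_-$ by $a/g(X)$ and $b/g(Y)$, which can only increase $\mathcal L$.

Let $u_i$ be the density of $S$ on the event $g(X)=g_i$, and define $v_j$ likewise. Conditionally on the score and the value of $g$, write $a=a_i(s,U)$ and $b=b_j(t,U')$.

Replace $u_i,v_j$ by their averages $\bar u_i,\bar v_j$ on dyadic intervals of length $2^{-m}$ in $[-m,m]$, and by zero outside. By (∗), the error is $\epsilon$ times a quantity that vanishes as $m\to\infty$. For fixed $m$, pairs from different intervals contribute $O(\epsilon^2)$.

Put $\bar u=\sum_i\bar u_i$ and $\bar v=\sum_j\bar v_j$. An interval $I$ with $\bar u\bar v=0$ contributes at most zero. Any other interval contributes
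$$\sum_{i,j}\bar u_i\bar v_j\,\mathbb E\left[\big|\{(s,t)\in I^2:0<s-t\le a_i+b_j\}\big|-\int_I\frac{\lambda_+a_i^2}{2\epsilon\bar vg_i^2}-\int_I\frac{\lambda_-b_j^2}{2\epsilon\bar ug_j^2}\right].$$
By Theorem 1, applied for each value of $(U,U')$, this is at most
$$\epsilon|I|\sum_{i,j}\bar u_i\bar v_j\,H\big(\bar vg_i^2/\lambda_+,\ \bar ug_j^2/\lambda_-\big).$$
Let $\epsilon\to0$, then $m\to\infty$, then $\delta\to0$. Minimizing over $\lambda_\pm$ gives $\limsup\le\Gamma$. By (3),
$$\Gamma\le\sum_\pm\min_{\lambda>0}\Big(\frac{\lambda r_\pm^2}2+\frac{8G_\pm^2}{9\lambda}\Big)=\frac43G.$$

**Step 3): Equality when $\gamma=\bar\gamma(f)$.** Take minimizing $\lambda_\pm$ in (4), and set $w_+=v\bar\gamma^2/\lambda_+$ and $w_-=u\bar\gamma^2/\lambda_-$. Since $0\le w_\pm\partial_\pm H\le H$, we may differentiate under the integral. Stationarity and Euler's identity give
$$r_\pm^2=\frac2{\lambda_\pm}\int uv\,w_\pm\partial_\pm H,\qquad\Gamma=2\int uvH. \tag{7}$$

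Let $\mathcal K=\{t:|t|\le1/\delta,\ \min(u,v,\bar\gamma)\ge\delta\}$. Approximate $w_\pm$ in $L^1(\mathcal K)$ by step functions $\bar w_\pm$ with values in a fixed compact subset of $(0,\infty)$. On each step, use the optimal comb for $\bar w_\pm$, scaled by $\epsilon$. Prescribe changes only for examples with scores in $\mathcal K$.

By (5), $L^1$ approximation of the densities as in (∗), and Lemma 2, the risk increases by at least $2\epsilon\int_{\mathcal K}uvH(\bar w)-o(\epsilon)$. The cost for the positive class is
$$\epsilon^2\int_{\mathcal K}\frac{2u\,\bar w_+^2\,\partial_+H(\bar w)}{\bar\gamma^2}+o(\epsilon^2),$$
and the negative class is symmetric.

As $\bar w\to w$ and $\delta\to0$, (7) shows that the coefficient of the gain tends to $\Gamma$ and those of the costs tend to $r_\pm^2$. Rescaling $\epsilon$ by a factor arbitrarily close to one gives $\liminf\ge\Gamma$.

If $u=v$ and $r_+=r_-$, the objective in (4) is symmetric in $\lambda_\pm$. It is also convex, since Step 1 of A.1 expresses $H$ as a supremum of functions affine in $(1/w_+,1/w_-)$. We may therefore take $\lambda_+=\lambda_-$, and $H(w,w)=16w/9$ gives $\Gamma=\frac43G$.

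**Step 4): Strictness in general.** Choose $\gamma_0>0$ so that $\kappa=\int u_0v_0>0$, where $u_0,v_0$ are the score densities on $\{\gamma\ge\gamma_0\}$. For small $\theta>0$, put $k_\pm^2=r_\pm^2-2\theta^2/\gamma_0^2$. First prescribe the changes
$$\Delta_+=-\epsilon k_+v(S)\gamma(X)^2/G_+,\qquad\Delta_-=\epsilon k_-u(T)\gamma(Y)^2/G_-.$$
Then, for examples with $\gamma\ge\gamma_0$, add independent noise $hU$ and round to $h(\mathbb Z+\vartheta)$, where $h=\theta\epsilon$.

By Lemma 1(a), this extra change has conditional mean zero for every phase. Its size is at most $h$, so the costs are at most $\epsilon^2(r_\pm^2-\theta^2/\gamma_0^2)$.

Now average over the phase. By Lemma 1(b), a pair with one rounded member receives independent centered noise. A pair with two rounded members also receives a shift $h/2$ in the attacker's favor. Lemma 3 gives an average gain of
$$\epsilon\,(k_+G_++k_-G_-+\theta\kappa/2)+o(\epsilon).$$
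The coefficient is $G+\theta\kappa/2-O(\theta^2)$, which exceeds $G$ for small $\theta$. Choose a phase that is at least as good as the average and apply Lemma 2. ∎

### A.4 Proof of Theorem 3

Let $F_\sigma(z)=\Pr(z+\sigma(U_1+\dots+U_4)\le0)$ and $k_\sigma=-F_\sigma'$. The risk of $f_\sigma$ under an attack is $\mathbb EF_\sigma(f(X')-f(Y'))$. The density $k_\sigma$ is symmetric and supported on $[-2\sigma,2\sigma]$, and $|k_\sigma'|\le C/\sigma^2$.

The distribution function of $S-T$ is $C^1$, so $R(f_\sigma)-R(f)=o(\sigma)$. If $u$ or $v$ is Lipschitz, this improves to $O(\sigma^2)$. We can therefore choose $\sigma\to0$ with $\sigma/\epsilon\to\infty$ and $R(f_\sigma)-R(f)=o(\epsilon)$. In the Lipschitz case, any $\epsilon\ll\sigma\ll\sqrt\epsilon$ has these properties.

For $m\ge0$,
$$F_\sigma(z-m)-F_\sigma(z)\le mk_\sigma(z)+C\min(1,m^2/\sigma^2)\,\mathbb 1[|z|\le m+2\sigma].$$
Apply this with $z=S-T$ and $m=a+b\le2\max(a,b)$, where $a,b$ are as in A.3. Since $u,v\le M$, the remainder has expectation $O(\mathbb E[a^2+b^2]/\sigma)=O(\epsilon^2/\sigma)=o(\epsilon)$.

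The linear term has expectation $\mathbb E[a\,(v*k_\sigma)(S)]+\mathbb E[b\,(u*k_\sigma)(T)]$. The convolutions are bounded and converge in $L^2(P_+)$ and $L^2(P_-)$ to $v(S)$ and $u(T)$.

Moreover, $\mathbb E\max(a-\gamma(X)D_+,0)=o(\epsilon)$ uniformly over feasible attacks. On $\{D_+\le\sqrt\epsilon\}$, this follows from differentiability, dominated convergence and Cauchy–Schwarz. The complement contributes at most $L\,\mathbb ED_+^2/\sqrt\epsilon=O(\epsilon^{3/2})$. The same holds for $b$. Cauchy–Schwarz now bounds the linear term by $\epsilon G+o(\epsilon)$.

For the lower bound, move positives by $-\epsilon r_+v(S)\nabla f(X)/G_+$ and negatives by $\epsilon r_-u(T)\nabla f(Y)/G_-$. All score changes are $O(\epsilon)$, so the Taylor remainder has absolute expectation $O(\epsilon^2/\sigma)$. The linear term is $\epsilon G+o(\epsilon)$. ∎

### A.5 Proof of Theorem 4

Let $\phi_s$ be the flow of the bounded Lipschitz field $\nu=\nabla f/|\nabla f|^2$. Then
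$$f(\phi_sx)=f(x)+s,\qquad|\phi_sx-x|\le|s|/\gamma_0,\qquad\phi_sx=x+s\nu(x)+O(s^2).$$
Write $V=R_r(f)<1$.

**Step 1): Unused budget has value.** We claim that, for some $c_0>0$, every attack with costs at most $r_+^2-s$ and $r_-^2+s'$, where $s,s'\ge0$, has
$$\text{risk}\le V-c_0s+s'/r_-^2. \tag{8}$$
Cancelling the negative moves with probability $s'/(r_-^2+s')$ reduces the claim to $s'=0$.

By Markov's inequality, for large $N$ the law $Q^\dagger$ of $\phi_{-N}X$ has risk at least $(1+V)/2$ against every feasible $Q_-$. Its cost is at most $C^\dagger=\max(N^2/\gamma_0^2,r_+^2)$. Mixing in $Q^\dagger$ with weight $s/C^\dagger$ preserves feasibility. This proves (8) with $c_0=(1-V)/(2C^\dagger)$.

**Step 2): Rounding simulates the noise and gives a free shift.** Take any attack $(X,X''),(Y,Y')$ with costs at most $r_\pm^2$. With $h=\sigma$, use the flow to move the scores to
$$\operatorname{rd}\big(f(X'')+\sigma(U_1+U_2)\big)-\sigma^2\qquad\text{and}\qquad\operatorname{rd}\big(f(Y')+\sigma U_3\big).$$
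For every phase, the score changes are $O(\sigma)$ and have conditional mean $O(\sigma^2)$. Both costs therefore increase by $O(\sigma^2)$.

The term $-\sigma^2$ breaks ties. By Lemma 1(b), some phase gives $f$ a risk of at least
$$\mathbb EF_\sigma\big(f(X'')-\sigma/2-f(Y')\big), \tag{9}$$
with $F_\sigma$ as in A.4.

**Step 3): Converting the shift into budget.** Consider a feasible attack on $f_\sigma$ with risk $\varrho$. Put $D=|X'-X|$ and $\delta=r_+^2\min(1/2,c_0/4)$.

Suppose first that $\mathbb ED\ge\delta$. Obtain $X''$ by moving $X'$ toward $X$ a distance $\min(D,\sigma/2L)$. Then $f(X'')\le f(X')+\sigma/2$, so (9) is at least $\varrho$. The positive cost is at most $r_+^2-\delta\sigma/L+O(\sigma^2)$. By (8),
$$\varrho\le V-c_0\delta\sigma/L+O(\sigma^2).$$

If $\mathbb ED<\delta$, obtain $X''$ by cancelling the moves with $D>1$. Then (9) is at least $\varrho-\delta$, and the positive cost is at most $\delta\le r_+^2/2$. By (8), $\varrho\le V-c_0r_+^2/4+O(\sigma^2)$.

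Both bounds are uniform over attacks, which proves the theorem. ∎

### A.6 Proof of Theorem 5

In this proof, $u$, $v$ and $G_\pm$ refer to $f^\star$. Define the bounded vector fields
$$\zeta_+^\star=-v(f^\star)\nabla f^\star/G_+,\qquad\zeta_-^\star=u(f^\star)\nabla f^\star/G_-.$$
They have unit norm in $L^2(P_+)$ and $L^2(P_-)$, respectively.

**Step 1): Smooth shifts.** Given $\delta>0$, truncate, mollify and normalize to obtain unit-norm fields $\zeta_\pm\in C_c^\infty$ with $\langle\zeta_\pm,\zeta_\pm^\star\rangle\ge1-\delta$. Let $Q_\pm^k$ be the image of $P_\pm$ under $x\mapsto x+\epsilon k\zeta_\pm(x)$. For fixed $k_\pm>0$, we claim that
$$R^\star(Q_+^{k_+},Q_-^{k_-})\ge R^\star+\epsilon(1-\delta)(k_+G_++k_-G_-)-o(\epsilon). \tag{10}$$
Lemma 3 gives this lower bound for the risk of $f^\star$. It remains to compare that risk with (1).

The shifted densities $q_\pm$ differ from $p_\pm$ by $O(\epsilon)$, and only on a fixed compact set. Put $\Delta_\epsilon=q_+(x)q_-(y)-q_+(y)q_-(x)$. Then $|\Delta_\epsilon-\Delta_0|\le\epsilon\Theta$ for a fixed integrable function $\Theta$.

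The function $\Delta_0$ has the sign of $f^\star(x)-f^\star(y)$ and is nonzero almost everywhere. Hence the excess risk of $f^\star$ is at most
$$\iint_{\Delta_\epsilon\Delta_0<0}|\Delta_\epsilon|\le\epsilon\iint_{|\Delta_0|\le\epsilon\Theta}\Theta=o(\epsilon).$$
This proves (10).

The three quantities in (i) are listed in increasing order. Inequality (10), with $k_\pm=r_\pm$ and $\delta\to0$, bounds the first from below. Theorem 3 bounds the last from above. This proves (i).

**Step 2): A dichotomy.** Choose $x_0$ with $\nabla f^\star(x_0)\ne0$, and let $e$ be the unit vector opposite to this gradient. Since $p_->0$, a local change of variables shows that $v$ is essentially bounded below near $f^\star(x_0)$.

We can therefore fix a cube $\mathcal C$ around $x_0$ with an edge parallel to $e$, and constants $m,\underline p>0$, such that
$$e\cdot\zeta_+\ge2m\quad\text{and}\quad p_\pm\ge2\underline p\quad\text{on a fixed neighborhood of }\overline{\mathcal C}.$$
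These choices are independent of $\delta$, because sufficiently fine mollification nearly preserves a local lower bound. For small $\epsilon$, the shifted densities are at least $\underline p$ on that neighborhood.

We will choose $\theta$ small, then $\delta$ small, then $\epsilon$ small, all independently of $f$. Set
$$\eta=\theta\epsilon,\qquad\kappa=mG_+/2,\qquad m_0=\underline p\,|\mathcal C|/2,\qquad k_-=(r_-^2-2\theta^2)^{1/2}.$$
Given any Borel scorer $f$, define
$$\rho(x)=\int\ell\big(f(x)-f(y)\big)\,Q_-^{k_-}(dy),\qquad\mathcal W=\{x\in\mathcal C:\rho(x-\eta e)\ge\rho(x)-\kappa\eta\}.$$
Thus $\mathcal W$ is the set on which stepping back by $\eta$ costs the attacker little risk.

**Step 3): If $|\mathcal W|\ge|\mathcal C|/2$, undo part of the shift.** Apply the smooth shifts with $k_+=r_++\theta mm_0$. At least mass $m_0$ of the positives lands in $\mathcal W$. Select exactly that mass and move it by $-\eta e$. The positive cost is at most
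$$\epsilon^2(k_+^2-4k_+\theta mm_0+\theta^2)\le\epsilon^2r_+^2$$
for small $\theta$. The second move reduces the risk by at most $m_0\kappa\eta$. By (10), the final risk is at least
$$R^\star+\epsilon\big[G^\star+\tfrac12\theta mm_0G_+-O(\theta^2)-O(\delta)-o(1)\big]. \tag{11}$$

**Step 4): Otherwise, collapse onto level boundaries.** Apply the smooth shifts with $k_+=(r_+^2-2\theta^2)^{1/2}$, and write $Q_\pm$ for the resulting laws. For integers $1\le j\le1/(\kappa\eta)$, let $\mathcal D_j=\{\rho\ge j\kappa\eta\}$.

If $x\in\mathcal C\setminus\mathcal W$, then $x\in\mathcal D_j$ and $x-\eta e\notin\mathcal D_j$ for $j=\lfloor\rho(x)/(\kappa\eta)\rfloor$. The segment between these points therefore meets the compact set
$$\mathcal Z=\{z:\operatorname{dist}(z,\mathcal C)\le\eta\}\cap\bigcup_j\partial\mathcal D_j.$$

On each line parallel to $e$, select the first point of $\mathcal Z$. Then repeatedly select the first point of $\mathcal Z$ at least $2\eta$ further along. This is a Borel selection.

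Around each selected point $z$, take the open interval of radius $\eta$ on that line. These windows are disjoint, and we call their union $\Omega$. Every point of $\mathcal C\setminus\mathcal W$ lies within $3\eta$ after a selected point. Fubini's theorem gives
$$|\Omega|\ge\tfrac23|\mathcal C\setminus\mathcal W|\ge|\mathcal C|/3.$$

Label each window by the least $j$ with $z\in\partial\mathcal D_j$, and let $\Omega_j$ be the union of the windows labelled $j$. Move the positives in such a window to a point of $\mathcal D_j$ within $\epsilon^2$ of $z$. Move its negatives to a point outside $\mathcal D_j$ within $\epsilon^2$ of $z$. Finite nets make these choices measurable.

On each window, the densities and the fields $\zeta_\pm$ are constant up to a uniform $o(1)$, and $z-x$ integrates to zero. The cross term between the smooth shift and the collapse therefore contributes $o(\epsilon^2)$ to each cost. The costs are at most $\epsilon^2(k_\pm^2+\theta^2+o(1))\le\epsilon^2r_\pm^2$.

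To bound the risk, note that $\rho$ is a nonincreasing function of $f$. Hence $\mathcal D_j=\{f\in J_j\}$ for a lower half-line $J_j$, and distinct labels in use have distinct half-lines. For each label, insert a new score value at the cut between $J_j$ and its complement. The enlarged ordered set embeds in $\mathbb R$. Let $\tilde f$ take the new value on $\Omega_j$ and agree with $f$ outside $\Omega$.

After the collapse, each positive scores at most its former $\tilde f$ value, and each negative at least its former $\tilde f$ value. Pairs from the same $\Omega_j$ were tied under $\tilde f$ and are now strictly reversed. By Cauchy–Schwarz, the risk is at least
$$R(\tilde f;Q_+,Q_-)+\frac12\sum_jQ_+(\Omega_j)Q_-(\Omega_j)\ \ge\ R^\star(Q_+,Q_-)+\frac12\underline p^2|\Omega|^2\kappa\eta.$$
By (10), this is at least
$$R^\star+\epsilon\big[G^\star+\tfrac1{18}\theta\kappa\underline p^2|\mathcal C|^2-O(\theta^2)-O(\delta)-o(1)\big]. \tag{12}$$

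All error terms in (11) and (12) are independent of $f$. Choosing $\theta$, $\delta$ and $\epsilon_0$ in that order proves (ii). ∎

### A.7 Proof of Theorem 6

We use two known results.

- **Gaussian isoperimetry** [17]. Among Borel sets of a given $N(x,I_d)$-measure, half-spaces have $\tau$-neighborhoods of least measure, for every $\tau>0$.
- **Wasserstein duality** [18, Theorem 1 and Proposition 2]. For bounded Borel $\varphi$ and $s>0$,
$$\sup_{W_2(Q,P)\le s}\mathbb E_Q\varphi=\inf_{\lambda>0}\Big\{\lambda s^2+\int\sup_{x'}\big[\varphi(x')-\lambda|x'-x|^2\big]\,P(dx)\Big\}.$$

Let $f$ be tie-free. A nondecreasing transform $\tilde f$ of $f$, with values in $[-\infty,\infty]$, has law $N(\mu,1)$ under $P_+$. By the Neyman–Pearson lemma, for every $t$,
$$P_+(\tilde f\le t)=P_+(f^\star\le t),\qquad P_-(\tilde f\ge t)\ge P_-(f^\star\ge t).$$

Let $g$ be bounded and nonincreasing. The set on which $\sup_{x'}[g(\tilde f(x'))-\lambda|x'-x|^2]>y$ contains the open $\sqrt{(g(t)-y)/\lambda}$-neighborhood of $\{\tilde f\le t\}$ whenever $g(t)>y$. For $f^\star$, the corresponding set is exactly the union of these neighborhoods, which are nested half-spaces. Isoperimetry, integration over $y$ and duality give
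$$\sup_{Q_+}\mathbb E_{Q_+}g(\tilde f)\ge\sup_{Q_+}\mathbb E_{Q_+}g(f^\star),$$
with both suprema over the positive ball. The same argument applies to the negative ball and nondecreasing $g$.

Ties under $f^\star$ can be broken at arbitrarily small cost. So take feasible $Q_\pm$ for which the probability of a strict reversal under $f^\star$ is close to $R_r(f^\star)$.

Apply the first comparison with $g(s)=Q_-(f^\star>s)$ to obtain a nearly maximizing $Q_+'$. Then apply the second with $g(t)=Q_+'(\tilde f<t)$ to obtain $Q_-'$. Under $(Q_+',Q_-')$, the probability of a strict reversal by $\tilde f$ is at least the original probability, up to an arbitrarily small error. Strict reversals by $\tilde f$ are strict reversals by $f$. Hence $R_r(f)\ge R_r(f^\star)$, and Theorem 2 gives the expansion.

For $r_+=r_-$, symmetry and convexity allow $\lambda_+=\lambda_-$ in (4). By (3) and a Gaussian integral,
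$$\frac{\Gamma^2}{(G^\star)^2}=\frac{\int uv\,H(v,u)}{\int u^2v}\ge\frac89\left(1+\frac{\int(uv)^{3/2}}{\int u^2v}\right)=\frac89\big(1+e^{-\mu^2/6}\big).$$
The upper bound is part of Theorem 2. ∎
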